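\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{ass}{Assumption}

\def\R{\mathbb{R}}   \def\E{\mathbb{E}}
\def\B{\mathcal{B}}  \def\W{\mathcal{W}}  \def\O{\mathcal{O}}
\def\Err{\mathcal{E}}
\def\ba{\mathbf{a}}  \def\bb{\mathbf{b}}  \def\bd{\mathbf{d}}
\def\be{\mathbf{e}}  \def\bq{\mathbf{q}}  \def\br{\mathbf{r}}
\def\bs{\mathbf{s}}  \def\bu{\mathbf{u}}  \def\bv{\mathbf{v}}
\def\bw{\mathbf{w}}  \def\bx{\mathbf{x}}  \def\by{\mathbf{y}}
\def\bz{\mathbf{z}}  \def\btau{\boldsymbol{\tau}}
\DeclareMathOperator{\dist}{dist}

\title{Not All Estimators Need Their Own Lemma:\\
A Short Convergence Proof for iSogCLR}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

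\begin{abstract}
In this paper, we give a short proof of the convergence theorem of
\citet{qiu2023} for iSogCLR, a contrastive learning method with one temperature
per sample. The original analysis follows three moving averages through three
error recursions and then substitutes these into one another. We use one
recursion. First, we rescale one of the averages so that the three together form
a single moving average whose bias is at most half of its own error. Then, we
measure this error at the new iterate, where one inequality supplies both a
subgradient and the decrease of the objective. The two estimates add up to a
telescoping sum, which gives the $\O(n/(BB'\epsilon^4))$ complexity with explicit
constants. The proof also resolves a mismatch in the original paper, whose
analysis moves all temperatures at every iteration while its pseudocode moves
only the sampled ones. We show that the pseudocode has the same complexity once
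its temperature step is multiplied by $n/B$, and that it otherwise loses a factor
$n/B$ in the squared stationarity measure.
\end{abstract}

\section{Introduction}

The temperature of a contrastive loss decides how much weight falls on hard
negative samples. \citet{qiu2023} learn a separate temperature for each of $n$
training samples with a stochastic algorithm called iSogCLR. Their main theorem
states that, with $B$ anchors per batch and $B'$ negatives per anchor, it reaches
an $\epsilon$-stationary point in $\O(n/(BB'\epsilon^4))$ iterations. In
particular, the batches need not grow as $\epsilon$ decreases.

The algorithm keeps three moving averages: $\bs$ for the normalizing constants of
the loss, $\bu$ for the temperature gradient, and $\bv$ for the model gradient.
They are refreshed at different rates, and the error of $\bs$ biases the other
two. The original proof derives a recursion for each. It then bounds the step
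lengths, converts them to subgradients with an inequality from \citet{xu2019},
and solves the resulting system of summed inequalities.

We show that the three averages can be analyzed as one, and that no such system
needs to be solved. Our contributions are the following.
\begin{itemize}
\item We prove the theorem from one error recursion and one projection
inequality (Theorem~\ref{thm:main}). The iteration is the one analyzed by
\citet{qiu2023}, with the same stationarity measure and the same orders for all
parameters. The proof is self-contained and adds no assumption.
\item We extend the proof to the iteration in their pseudocode, which their
analysis does not cover (Theorem~\ref{thm:sampled}). An example shows that this
iteration needs a larger temperature step to attain the stated complexity
uniformly in $n$ (Proposition~\ref{prop:lower}).
\end{itemize}

\section{Related Work}

{\noindent\bf Compositional Optimization.} \citet{wang2017} track an inner
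function by a moving average. \citet{ghadimi2020} also average the gradient, and
work with a potential that combines the objective with error terms.
\citet{wangyang2022} treat $n$ inner functions of which only a few are refreshed
per iteration. Their nonconvex result has the same complexity as
Theorem~\ref{thm:main}, for problems without a projection or per-sample decision
variables, and \citet{yuan2022} apply this approach to contrastive learning with
a fixed temperature. \citet{jiang2026} give a recent analysis of the block moving
average with normalized, unconstrained steps. These block analyses have a
separate recursion for the inner estimator. \citet{shen2022} study general
coupled sequences that track moving fixed points, without projections or block
sampling.

\medskip
{\noindent\bf Projected Methods with Momentum.} The analysis of \citet{qiu2023}
builds on that of \citet{qi2023} for a single temperature, and it is the only
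earlier proof of their theorem that we know. The short argument closest to ours
is that of \citet{gao2024}. It treats one unbiased, fully refreshed momentum
vector with three one-step inequalities, for the error, the descent and the
stationarity. We treat three coupled, partly refreshed estimators with two.

\medskip
{\noindent\bf Ideas Taken from Earlier Work.} The bias--variance computation for
a moving average and the use of a potential are standard in the papers above. The
subgradient in Lemma~\ref{lem:proj}, and the completion of the square used to
bound it, go back to \citet{xu2019}. Shrinking the off-diagonal part of a
triangular map by a diagonal rescaling is classical
\citep[Section~5.6]{horn2013}. What we add is the use of this rescaling to merge
the estimators of iSogCLR, together with a choice of error for which the
recursion and the projection inequality can be added directly.

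\section{Preliminaries}

Let $\bw\in\R^d$ be the model parameters, $\btau\in\R^n$ the temperatures, and
$\bz=(\bw,\btau)$. For the $i$-th anchor and a sample $\bx$ in its negative set
$\mathcal S_i^-$, the score $h_i(\bx)$ is the similarity of the negative pair
minus that of the positive pair. It is a function of $\bw$. For a parameter
$\rho>0$, the objective of \citet{qiu2023} is
\[
F(\bz)=\frac1n\sum_{i=1}^nF_i(\bz),\qquad
F_i(\bz)=\tau_i\log g_i(\bz)+\rho\tau_i,\qquad
g_i(\bz)=\E_{\bx\in\mathcal S_i^-}\exp\big(h_i(\bx)/\tau_i\big).
\]
Both $g_i$ and $F_i$ depend only on $(\bw,\tau_i)$. We write $g=(g_1,\dots,g_n)$.

The feasible set is $\chi=\W\times[\tau_0,\tau_{\max}]^n$, where
$0<\tau_0<\tau_{\max}$ and $\W\subseteq\R^d$ is any nonempty closed set. The
choice $\W=\R^d$ leaves the model unconstrained. Norms are Euclidean, and
$\Pi_\chi$ is a measurable choice of a nearest point in $\chi$. Let $\bar F$
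equal $F$ on $\chi$ and $+\infty$ elsewhere. For $\bz\in\chi$, the regular
subdifferential $\hat\partial\bar F(\bz)$ consists of the vectors $\br$ such that
\[
F(\bz')\ge F(\bz)+\langle\br,\bz'-\bz\rangle-o(\|\bz'-\bz\|)
\qquad\text{as }\bz'\to\bz\text{ in }\chi .
\]
In particular, it contains $\nabla F(\bz)$.

\section{iSogCLR as One Moving Average}

\subsection{Formulations}\label{sec:form}

At iteration $t$, iSogCLR draws a set $\B$ of $B$ anchors. For $i\in\B$, it
averages $\exp(h_i(\bx)/\tau_i)$ over $B'$ negatives. Let $\hat g_i$ and
$\nabla\hat g_i$ be the value and gradient of this average at $\bz_t$. The
negatives are two views of each other anchor in the batch, so $B'\le2B$. The
gradient estimators are
\begin{equation}\label{eq:G}
G(\bw_t)=\frac1B\sum_{i\in\B}\frac{\tau_i^t}{s_i^t}\nabla_{\bw}\hat g_i,\qquad
G(\tau_i^t)=\frac1n\Big[\frac{\tau_i^t}{s_i^t}\nabla_{\tau_i}\hat g_i
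+\log s_i^t+\rho\Big].
\end{equation}

Algorithm~\ref{alg} lists both versions of the final step that appear in
\citet{qiu2023}. Option~I is the update for which their theorem is proved
(Appendix~D of their paper). Option~II with $\kappa=1$ and $\W=\R^d$ is their
pseudocode.

\begin{algorithm}[t]
\caption{iSogCLR \citep{qiu2023}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\beta_0,\beta_1\in(0,1]$, $\eta>0$, $\bz_1\in\chi$, $\bv_1$, $\bu^1$,
and $\bs^1$ with positive entries
\FOR{$t=1,\dots,T$}
\STATE Sample $\B$ and form the estimators~(\ref{eq:G})
\STATE For $i\in\B$, set $s_i^{t+1}=(1-\beta_0)s_i^t+\beta_0\hat g_i$ and
$u_i^{t+1}=(1-\beta_1)u_i^t+\beta_1G(\tau_i^t)$
\STATE For $i\notin\B$, keep $s_i$ and $u_i$ unchanged
\STATE Set $\bv_{t+1}=(1-\beta_1)\bv_t+\beta_1G(\bw_t)$ and
$\bd_{t+1}=(\bv_{t+1},\bu^{t+1})$
\STATE \textbf{Option I:} $\bz_{t+1}=\Pi_\chi(\bz_t-\eta\bd_{t+1})$
\STATE \textbf{Option II:} $\bw_{t+1}=\Pi_\W(\bw_t-\eta\bv_{t+1})$;
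$\tau_i^{t+1}=\Pi_{[\tau_0,\tau_{\max}]}(\tau_i^t-\kappa\eta u_i^{t+1})$ for
$i\in\B$; the other temperatures are unchanged
\ENDFOR
\end{algorithmic}
\end{algorithm}

For a scale $\lambda>0$, fixed in~(\ref{eq:const}) below, we define the stacked
estimator, its target and its error by
\begin{equation}\label{eq:stack}
\by_t=(\bv_t,\bu^t,\lambda\bs^t),\qquad
\ba(\bz)=(\nabla F(\bz),\lambda g(\bz)),\qquad
\be_t=\by_t-\ba(\bz_t).
\end{equation}
Every coordinate $j$ of $\by_t$ follows the same rule. With probability
$p_j\in\{1,B/n\}$ it is \emph{refreshed}, meaning that
\[
y_{t+1,j}=(1-\alpha_j)y_{t,j}+\alpha_j\hat y_j,\qquad
\alpha_j\in\{\beta_0,\beta_1\},
\]
and otherwise it is unchanged. The sample $\hat y_j$ is a coordinate of
$G(\bw_t)$, or $G(\tau_i^t)$, or $\lambda\hat g_i$. Conditionally on the past and
on $j$ being refreshed, let $\hat y_j$ have mean $a_j(\bz_t)+b_j$ and variance
$\sigma_j^2$. We call $\bb=(b_j)_j$ the bias, and omit its dependence on $t$.

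\subsection{An Intuitive Explanation}

A moving average replaces part of its error by the bias of the new sample, so it
contracts whenever the bias is smaller than the error. In iSogCLR, bias flows in
one direction: the samples for $\bs$ are unbiased, and the other samples are
biased only through the error of $\bs$. Increasing $\lambda$ therefore enlarges
$\be_t$ and leaves $\bb$ as it is. For $\lambda$ of order $1/\sqrt n$ we obtain
$\|\bb\|\le\frac12\|\be_t\|$, while the Lipschitz constant of $\ba$ stays free of
$n$. From then on, the three estimators need not be distinguished.

The time index in~(\ref{eq:stack}) also matters. The error $\be_{t+1}$ compares
$\bd_{t+1}$ with the gradient at the point $\bz_{t+1}$ that it produces. This is
the point at which the projection provides a subgradient, and that subgradient is
the scaled step minus the gradient block of $\be_{t+1}$.

\section{Convergence Guarantees for iSogCLR}

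The proof differs from the original in three ways. (i) One scalar computation
replaces the recursions for $\bv$, $\bu$ and $\bs$ (Lemmas~5 and~6 there).
(ii) One quadratic lower bound replaces the descent estimate, the subdifferential
calculus and the imported inequality (Lemma~4 there). (iii) We sum over time only
once, at the end. The conditions are collected in Assumption~\ref{ass} in
Appendix~\ref{app:main}.

\begin{thm}[Theorem~1 of \citealp{qiu2023}]\label{thm:main}
Let Assumption~\ref{ass} hold, and let $\epsilon>0$ be small enough that the
weights below are at most $1$. For suitable
\[
\beta_0,\beta_1=\Theta(B'\epsilon^2),\qquad
\eta=\Theta\Big(\frac{BB'\epsilon^2}{n}\Big),\qquad
T=\O\Big(\frac{n}{BB'\epsilon^4}\Big),
\]
Algorithm~\ref{alg} with Option~I satisfies
$\E[\dist(0,\hat\partial\bar F(\bz_t))^2]\le\epsilon^2$ for $t$ uniform in
$\{1,\dots,T\}$.
\end{thm}

{\noindent\bf Remark:} The hidden constants depend only on those in
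Assumption~\ref{ass}, on $\rho,\tau_0,\tau_{\max}$, and on the initialization
through $\min_is_i^1$ and $\|\be_1\|$. For instance, they are free of $n$, $B$ and
$B'$ when $\bv_1=0$, $\bu^1=0$ and all $s_i^1=1$. Appendix~\ref{app:main} proves
the explicit bound~(\ref{eq:main}), which holds for all weights, batch sizes and
horizons.

\medskip
The next two results concern the pseudocode and are not needed for
Theorem~\ref{thm:main}. They are proved in Appendix~\ref{app:sampled}.

\begin{thm}\label{thm:sampled}
Let $\bu^1=0$ and $1\le\kappa\le n/B$. With the conditions and parameters of
Theorem~\ref{thm:main}, Option~II satisfies
$\E[\dist(0,\hat\partial\bar F(\bz_t))^2]\le55\,\frac{n}{\kappa B}\,\epsilon^2$
for $t$ uniform in $\{1,\dots,T\}$.
\end{thm}

\begin{prop}\label{prop:lower}
Fix $c>0$, and put $\ell=\tau_{\max}-\tau_0$ and $\epsilon^2=2c\rho B/(\ell n^2)$.
Let all $h_i$ vanish, and start from $\bv_1=0$, $\bu^1=0$, $s_i^1=1$ and
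$\tau_i^1=\tau_{\max}$. If $\eta T\le c/\epsilon^2$, then Option~II with
$\kappa=1$ satisfies
\[
\E[\dist(0,\hat\partial\bar F(\bz_t))^2]\ge
\frac{\rho\ell}{4c}\cdot\frac nB\,\epsilon^2\qquad\text{for every }t\le T+1 .
\]
\end{prop}

{\noindent\bf Remark:} With $\kappa=n/B$, Option~II thus has the complexity of
Theorem~\ref{thm:main}. This choice amounts to replacing $1/n$ by $1/B$ in
$G(\tau_i^t)$. With $\kappa=1$, replacing $\epsilon^2$ by $B\epsilon^2/(55n)$ shows
that Theorem~\ref{thm:main} holds for the pseudocode if its constants may depend
on $n/B$. Some such dependence is unavoidable by Proposition~\ref{prop:lower},
because the orders in Theorem~\ref{thm:main} give $\eta T=\O(\epsilon^{-2})$.

\section{Conclusion}

After a rescaling, the three estimators of iSogCLR form one contracting moving
average. The convergence theorem follows by adding its error recursion to an
inequality for the projection step. The same argument covers the version that
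moves only the sampled temperatures, and identifies a temperature step for which
that version has the same complexity.

\appendix

\section{Convergence Analysis}\label{app:main}

We use the notation of Section~\ref{sec:form}, and write $\E_t$ for expectation
given everything that precedes iteration $t$.

\begin{ass}\label{ass}
There are positive constants $C,C_g,L_g,\sigma$ such that, for every $i$:
\begin{enumerate}
\item[(i)] On the convex hull of $\chi$, we have $|h_i|\le C$ and
$\|\nabla g_i\|\le C_g$, and $\nabla g_i$ is $L_g$-Lipschitz.
\item[(ii)] Given the past, $\B$ is a uniform subset of $\{1,\dots,n\}$ of size
$B$. Given the past and the event $i\in\B$, the estimators $\hat g_i$ and
$\nabla\hat g_i$ have means $g_i(\bz_t)$ and $\nabla g_i(\bz_t)$, and each has
mean squared error at most $\sigma^2/B'$.
\end{enumerate}
\end{ass}

{\noindent\bf Remark:} All of these conditions are used in the proof of
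\citet{qiu2023}. We do not need their bound on $\W$, their conditions on the
outer functions, or their particular value of $\tau_{\max}$. Estimators for
different anchors may be dependent, as they are when the negatives come from the
batch.

\medskip
Let $g_0=\min\{e^{-C/\tau_0},s_1^1,\dots,s_n^1\}$. Then $g_i\ge g_0$ and
$\hat g_i\ge g_0$, so $s_i^t\ge g_0$ for all $t$. Define
\begin{equation}\label{eq:const}
M=\frac{\tau_{\max}}{g_0},\qquad K=\frac{MC_g+1}{g_0},\qquad
L=4KC_g+ML_g,\qquad \lambda=\frac{2K}{\sqrt n},
\end{equation}
and the noise level
\[
N=\beta_1\frac{2M^2C_g^2}{B}
+\max\{\beta_0,\beta_1\}\frac{(3M^2+4K^2)\sigma^2}{B'} .
\]
Since $|\tau_i\log g_i|\le C$, we have
$\Delta:=F(\bz_1)-\inf_\chi F\le2C+\rho\tau_{\max}$ and
$\|\nabla F_i\|\le C_F:=MC_g+C/\tau_0+\rho$. The samples $\hat y_j$ have bounded
second moments, so all expectations below are finite.

The first lemma contains everything else that we need about the contrastive
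objective.

\begin{lemma}\label{lem:basic}
(a) The map $\ba$ is $L$-Lipschitz on the convex hull of $\chi$, and hence so is
$\nabla F$. \ (b) $\|\bb\|\le\frac12\|\be_t\|$. \ (c)
$\sum_j\alpha_j\sigma_j^2\le N$.
\end{lemma}

\begin{proof}
Let $\mathbf 1_i\in\R^{d+n}$ be the unit vector of the coordinate $\tau_i$. For
$s\ge g_0$, put
\[
H_i(\bz,s)=\frac{\tau_i}{s}\nabla g_i(\bz)+(\log s+\rho)\mathbf 1_i,
\qquad\text{so that}\qquad \nabla F_i(\bz)=H_i(\bz,g_i(\bz)).
\]
This map is Lipschitz in $s$ with constant $\tau_{\max}C_g/g_0^2+1/g_0=K$, and in
$\bz$ with constant $C_g/g_0+ML_g\le KC_g+ML_g$.

(a) It follows that each $\nabla F_i$, and thus $\nabla F$, is
$(2KC_g+ML_g)$-Lipschitz. The map $\lambda g$ is Lipschitz with constant
$\lambda\sqrt n\,C_g=2KC_g$. These constants add up to $L$.

(b) The samples for $\lambda\bs$ are unbiased. By~(\ref{eq:G}) and
$\Pr(i\in\B)=B/n$, the conditional means of the samples for $(\bv,\bu)$ form the
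vector $\frac1n\sum_iH_i(\bz_t,s_i^t)$. Hence
\[
\|\bb\|^2\le\frac1n\sum_i\big\|H_i(\bz_t,s_i^t)-H_i(\bz_t,g_i(\bz_t))\big\|^2
\le\frac{K^2}{n}\|\bs^t-g(\bz_t)\|^2\le\frac14\|\be_t\|^2 .
\]

(c) The variances sum to at most $n\lambda^2\sigma^2/B'=4K^2\sigma^2/B'$ over the
$\bs$-block, and to at most $M^2\sigma^2/(nB')\le M^2\sigma^2/B'$ over the
$\bu$-block. For the $\bv$-block, write
\[
G(\bw_t)=\frac1B\sum_{i\in\B}\frac{\tau_i^t}{s_i^t}\nabla_\bw g_i(\bz_t)
+\frac1B\sum_{i\in\B}\frac{\tau_i^t}{s_i^t}
\big(\nabla_\bw\hat g_i-\nabla_\bw g_i(\bz_t)\big).
\]
The first term averages $B$ vectors of norm at most $MC_g$, drawn without
replacement, so its variance is at most $M^2C_g^2/B$. The second has mean square
at most $M^2\sigma^2/B'$ by Jensen's inequality. This block therefore has total
variance at most $2M^2(C_g^2/B+\sigma^2/B')$. Weighting the three blocks by
$\alpha_j$ gives (c).
\end{proof}

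Coordinate $j$ contracts at the rate $\gamma_j=p_j\alpha_j\in(0,1]$. Let
\[
\gamma=\min_j\gamma_j=\frac Bn\min\{\beta_0,\beta_1\},\qquad
V_t=\sum_j\Big(\frac4{\gamma_j}-3\Big)e_{t,j}^2,
\]
so that $0\le V_t\le4\|\be_t\|^2/\gamma$. The next lemma does not depend on how
$\bz_{t+1}\in\chi$ is chosen.

\begin{lemma}\label{lem:track}
$\displaystyle\E_t\|\be_{t+1}\|^2\le V_t-\E_tV_{t+1}+4N
+\frac{8L^2}{\gamma^2}\E_t\|\bz_{t+1}-\bz_t\|^2$.
\end{lemma}

\begin{proof}
Write $e_{t+1,j}=X_j+Y_j$, where $X_j=y_{t+1,j}-a_j(\bz_t)$ and
$Y_j=a_j(\bz_t)-a_j(\bz_{t+1})$. Conditioning on whether $j$ is refreshed, and
using the convexity of the square, we get
\begin{align*}
\E_tX_j^2&=(1-p_j)e_{t,j}^2
+p_j\Big[\big((1-\alpha_j)e_{t,j}+\alpha_jb_j\big)^2+\alpha_j^2\sigma_j^2\Big]\\
&\le(1-\gamma_j)e_{t,j}^2+\gamma_j\big(b_j^2+\alpha_j\sigma_j^2\big).
\end{align*}
Young's inequality gives $(1-\gamma_j/2)(X_j+Y_j)^2\le X_j^2+(2/\gamma_j)Y_j^2$
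for every outcome. Taking expectations and multiplying by $4/\gamma_j$ yields
\[
\Big(\frac4{\gamma_j}-2\Big)\E_te_{t+1,j}^2\le
\Big(\frac4{\gamma_j}-4\Big)e_{t,j}^2+4b_j^2+4\alpha_j\sigma_j^2
+\frac8{\gamma^2}\E_tY_j^2 .
\]
Now sum over $j$. The left side becomes $\E_t[V_{t+1}+\|\be_{t+1}\|^2]$. The first
two terms on the right become $V_t-\|\be_t\|^2+4\|\bb\|^2$, which is at most $V_t$
by Lemma~\ref{lem:basic}(b). Parts (c) and (a) bound the other two terms.
\end{proof}

For the projection step, define
\[
\bq_t=(\bz_t-\bz_{t+1})/\eta,\qquad
\br_t=\bq_t+\nabla F(\bz_{t+1})-\bd_{t+1}.
\]
The vector $\bq_t-\br_t$ is a block of $\be_{t+1}$, so
$\|\bq_t-\br_t\|\le\|\be_{t+1}\|$.

\begin{lemma}\label{lem:proj}
Under Option~I, we have $\br_t\in\hat\partial\bar F(\bz_{t+1})$ and
\begin{equation}\label{eq:proj}
\|\br_t\|^2\le\frac2\eta\big(F(\bz_t)-F(\bz_{t+1})\big)+\|\be_{t+1}\|^2
+L\eta\|\bq_t\|^2 .
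\end{equation}
\end{lemma}

\begin{proof}
Let $\bz\in\chi$. The point
$\bz_t-\eta\bd_{t+1}=\bz_{t+1}+\eta(\bq_t-\bd_{t+1})$ is at least as close to
$\bz_{t+1}$ as to $\bz$. Expanding the squared distances gives
\[
0\ge\langle\bq_t-\bd_{t+1},\bz-\bz_{t+1}\rangle-\frac1{2\eta}\|\bz-\bz_{t+1}\|^2 .
\]
Since $\nabla F$ is $L$-Lipschitz, also
$F(\bz)-F(\bz_{t+1})\ge\langle\nabla F(\bz_{t+1}),\bz-\bz_{t+1}\rangle
-\frac L2\|\bz-\bz_{t+1}\|^2$. The sum of these inequalities is
\[
F(\bz)-F(\bz_{t+1})\ge\langle\br_t,\bz-\bz_{t+1}\rangle
-\frac{1+L\eta}{2\eta}\|\bz-\bz_{t+1}\|^2 .
\]
Letting $\bz\to\bz_{t+1}$ proves the first claim. At $\bz=\bz_t$, the right side
equals
$\frac\eta2\big(\|\br_t\|^2-\|\bq_t-\br_t\|^2-L\eta\|\bq_t\|^2\big)$, which proves
the second.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\eta\le\gamma/(12L)$, and put
\[
R_t=\|\br_t\|^2+\|\be_{t+1}\|^2,\qquad
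\Phi_t=\frac2\eta\Big(F(\bz_t)-\inf_\chi F\Big)+2V_t\ge0 .
\]
Adding twice the inequality of Lemma~\ref{lem:track} to~(\ref{eq:proj}) gives
\[
\E R_t\le\E[\Phi_t-\Phi_{t+1}]+8N
+\Big(L\eta+\frac{16L^2\eta^2}{\gamma^2}\Big)\E\|\bq_t\|^2 .
\]
The factor in parentheses is at most $\frac1{12}+\frac19<\frac14$, and
$\|\bq_t\|^2\le2R_t$. So the last term is at most $\frac12\E R_t$. Moving it to
the left and summing over $t$, we obtain
\begin{equation}\label{eq:main}
\frac1T\sum_{t=1}^T\E R_t\le
\Err:=\frac{4\Delta}{\eta T}+\frac{16\|\be_1\|^2}{\gamma T}+16N .
\end{equation}
By Lemma~\ref{lem:proj}, $\dist(0,\hat\partial\bar F(\bz_{t+1}))^2\le R_t$. Also
$\dist(0,\hat\partial\bar F(\bz_1))\le C_F$. For $t$ uniform in $\{1,\dots,T\}$,
it follows that $\E[\dist(0,\hat\partial\bar F(\bz_t))^2]\le\Err+C_F^2/T$.

It remains to choose the parameters. Let $S=4M^2C_g^2+(3M^2+4K^2)\sigma^2$ and
$A=48L\Delta+16\|\be_1\|^2+C_F^2$, and take
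\[
\beta_0=\beta_1=\frac{B'\epsilon^2}{32S},\qquad
\eta=\frac{\gamma}{12L}=\frac{BB'\epsilon^2}{384LSn},\qquad
T=\Big\lceil\frac{2A}{\gamma\epsilon^2}\Big\rceil
=\Big\lceil\frac{64SAn}{BB'\epsilon^4}\Big\rceil .
\]
Since $B'\le2B$, we have $16N\le16S\beta_1/B'=\epsilon^2/2$. The other terms of
$\Err+C_F^2/T$ sum to at most $A/(\gamma T)\le\epsilon^2/2$.
\end{proof}

{\noindent\bf Remark:} The appendix of \citet{qiu2023} gives $\bu$ the weight of
$\bs$, whereas their pseudocode gives it the weight of $\bv$. Each coordinate has
its own weight in the proof above, so~(\ref{eq:main}) holds in both cases with
$\gamma=\min_j\gamma_j$.

\section{iSogCLR with Sampled Temperature Steps}\label{app:sampled}

This appendix treats Option~II. Let $p=B/n$.

\begin{proof}[Proof of Theorem~\ref{thm:sampled}]
We first show that~(\ref{eq:main}) holds after a change of variables. We then
build a subgradient from the most recent move of each temperature.

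\medskip
{\noindent\bf Change of variables.} Let $P=\mathrm{diag}(I_d,\sqrt\kappa I_n)$.
Replace $\bz$ by $P^{-1}\bz$, $\nabla F$ by $P\nabla F$, and $\bd_t$ by $P\bd_t$,
and define $\ba$, $\be_t$ and $\bq_t$ in these variables. Option~II becomes a
projected step of size $\eta$ in the coordinates $\bw$ and $(\tau_i)_{i\in\B}$.

Lemma~\ref{lem:basic} keeps its constants. Indeed, since $\kappa\le n$, for any
vectors $\bx_i$ supported on the coordinates $(\bw,\tau_i)$ and any $\bz,\bz'$,
\[
\Big\|\frac1n\sum_iP\bx_i\Big\|^2\le\frac1n\sum_i\|\bx_i\|^2,\qquad
\frac1n\sum_i\|(\bw-\bw',\tau_i-\tau_i')\|^2\le\|P^{-1}(\bz-\bz')\|^2 .
\]
These two inequalities give (a), because $\nabla F_i$ and $g_i$ depend only on
$(\bw,\tau_i)$. The first also gives (b). In (c), the $\bu$-block now contributes
at most $\kappa M^2\sigma^2/(nB')$, which is still at most $M^2\sigma^2/B'$.

Lemma~\ref{lem:track} therefore holds. Define $\br_t$ as before on the coordinates
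that move, and as zero on the others, where $\bq_t$ also vanishes. Then
$\|\bq_t-\br_t\|\le\|\be_{t+1}\|$, and the proof of Lemma~\ref{lem:proj}, applied
with the unsampled temperatures held fixed, gives~(\ref{eq:proj}).
Thus~(\ref{eq:main}) holds with the new $\be_1$. Writing $\Err_\kappa$ for its
right side, we have
\begin{equation}\label{eq:two}
\frac1T\sum_{t=1}^T\E\|\be_{t+1}\|^2\le\Err_\kappa,\qquad
\frac1T\sum_{t=1}^T\E\|\bq_t\|^2\le2\Err_\kappa .
\end{equation}

{\noindent\bf A subgradient.} We keep these $\be_t$ and $\bq_t$, and otherwise
return to the original variables. Let $\bar\bq_t$ have the $\bw$-block
$(\bw_t-\bw_{t+1})/\eta$ and the temperature coordinates
\[
\bar q_{0,i}=u_i^1,\qquad
\bar q_{t,i}=
\begin{cases}
(\tau_i^t-\tau_i^{t+1})/(\kappa\eta)=q_{t,i}/\sqrt\kappa,& i\in\B,\\
\bar q_{t-1,i},& i\notin\B .
\end{cases}
\]
We claim that $(\bar q_{t,i}-u_i^{t+1})(\tau-\tau_i^{t+1})\le0$ for all
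$\tau\in[\tau_0,\tau_{\max}]$. For $t=0$ the first factor is zero. For $i\in\B$
this is the optimality condition of the projection onto an interval. For
$i\notin\B$ it is inherited from $t-1$, since $\bar q_{t,i}$, $u_i$ and $\tau_i$
are all unchanged.

Add these inequalities to the nearest-point inequality for $\bw$ and to the
smoothness inequality, as in Lemma~\ref{lem:proj}. This shows that
$\bar\bq_t+\nabla F(\bz_{t+1})-\bd_{t+1}\in\hat\partial\bar F(\bz_{t+1})$. As
$\kappa\ge1$, it follows that
\[
\dist(0,\hat\partial\bar F(\bz_{t+1}))^2\le2\|\bar\bq_t\|^2+2\|\be_{t+1}\|^2 .
\]
By definition,
$\E\bar q_{t,i}^{\,2}=(1-p)\E\bar q_{t-1,i}^{\,2}+\E q_{t,i}^2/\kappa$. Summing
over $t$ and $i$, and using $p\kappa\le1$ for the $\bw$-block, we get
\[
\sum_{t=1}^T\E\|\bar\bq_t\|^2\le\frac{\|\bu^1\|^2}{p}
+\frac1{p\kappa}\sum_{t=1}^T\E\|\bq_t\|^2 .
\]
Together with~(\ref{eq:two}), this gives, for any $\bu^1$,
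\[
\frac1T\sum_{t=1}^T\E[\dist(0,\hat\partial\bar F(\bz_{t+1}))^2]
\le\frac{6\Err_\kappa}{p\kappa}+\frac{2\|\bu^1\|^2}{pT}.
\]

Finally, let $\bu^1=0$ and take the parameters of Theorem~\ref{thm:main}, for
which $C_F^2/(\gamma T)\le\epsilon^2/2$. The change of variables increases
$\|\be_1\|^2$ by at most $n\|\nabla_{\btau}F(\bz_1)\|^2\le C_F^2$. Hence
$\Err_\kappa\le\Err+16C_F^2/(\gamma T)\le9\epsilon^2$. The iterate $\bz_1$
contributes at most $C_F^2/T\le\epsilon^2$, so the total is at most
$55\epsilon^2/(p\kappa)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Here $g_i=\hat g_i=1$ identically, so Assumption~\ref{ass} holds with any positive
constants, and $F=\frac\rho n\sum_i\tau_i$. For all $t$ we have $s_i^t=1$,
$G(\tau_i^t)=\rho/n$ and $0\le u_i^t\le\rho/n$. Each temperature is therefore
nonincreasing, and for $t\le T+1$,
\[
\E[\tau_{\max}-\tau_i^t]\le\frac{Tp\eta\rho}{n}
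\le\frac{c\rho B}{\epsilon^2n^2}=\frac\ell2 .
\]
By Markov's inequality, $\tau_i^t>\tau_0$ with probability at least $1/2$. On this
event it is feasible to decrease $\tau_i$, so every regular subgradient at $\bz_t$
has $\tau_i$-coordinate at least $\rho/n$. Summing over $i$ gives
\[
\E[\dist(0,\hat\partial\bar F(\bz_t))^2]\ge\frac{\rho^2}{2n}
=\frac{\rho\ell}{4c}\cdot\frac nB\,\epsilon^2 . \qedhere
\]
\end{proof}

\end{document}
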